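\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Regret}{\mathsf{Regret}}

\title{A Short Proof of Horizon-Free and Variance-Dependent Regret\\ for Latent Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimization in Latent Markov Decision Processes (LMDPs) whose context is revealed after each episode.
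Zhou, Wang and Du showed that a model-optimistic and a value-optimistic algorithm both have regret $\wt O(\sqrt{\Var^\star M\Gamma SAK}+MS^2A)$.
Here $M,S,A,K$ count the contexts, states, actions and episodes, $\Gamma$ bounds the support size of a transition, $\Var^\star$ is the largest variance of a policy's total reward, and the horizon enters only through logarithms.
We give a short, self-contained proof for both algorithms, with the same logarithmic factors and explicit constants.
Its main step applies \emph{one quadratic potential} to the reward collected so far plus the optimistic value of the future.
The curvature of the potential cancels the variance in the Bellman error at each step, so no sum of one-step variances has to be estimated.
The only concentration tools are two Chernoff bounds, each proved in a few lines.
\end{abstract}

\section{Introduction}

A Latent Markov Decision Process (LMDP) is a mixture of $M$ MDPs on common state and action spaces.
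In each episode one of them is drawn and kept hidden, so a good policy may have to use the whole history.
Learning can take exponentially many episodes in general.
It becomes statistically tractable with \emph{context in hindsight}, where the identity of the MDP is disclosed when the episode ends \citep{kwon}.

For this setting, \citet{zwd} proved the regret bound $\wt O(\sqrt{\Var^\star M\Gamma SAK}+MS^2A)$ for two algorithms.
The bound is logarithmic in the horizon $H$, and it is logarithmic in $K$ too when $\Var^\star=0$.
Their proof follows the realized trajectories and controls six sums, two of which add up one-step variances.
It applies a variance-dependent martingale inequality five times, truncates the total variance of an episode, and solves three self-bounding inequalities.
It also imports two forms of Bennett's inequality, a bound on the variance of a product, and the monotonicity lemma of \citet{mvp}.

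This raises three questions.
\ding{172} Must the one-step variances be summed at all?
\ding{173} Does optimism require a monotone bonus?
\ding{174} Can one estimate serve both algorithms?
We show that the answers are no, no and yes.

\subsection{Main contributions and technical novelties}

$\bullet$\quad\textbf{One potential in place of the variance analysis.}
Fix an episode with policy $\pi$.
Let $Y_t$ be the reward collected before step $t$ plus the optimistic value of the remaining steps, and let
\[
\psi(y)=y+\lambda(y-V^\pi)^2 .
\]
At the start, the mean of $\psi(Y_t)$ is at least the optimistic value.
At the end it is \emph{exactly} $V^\pi+\lambda\Var^\pi$.
A step with conditional variance $\sigma^2$ and sample size $N$ loses about $\sigma\sqrt{\Gamma/N}+S/N$ to the Bellman error, and gains $\lambda\sigma^2$ from curvature.
The net loss is at most about $(\Gamma/\lambda+S)/N$, whatever $\sigma$ is (Lemma~\ref{lem:potential}).
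All that remains is to count visits and choose $\lambda$.
In particular, we never compare the variance of an optimistic alpha vector with that of a true one.

\medskip\noindent
$\bullet$\quad\textbf{One estimate for both algorithms.}
The bonus of the value-optimistic algorithm dominates the error of every distribution in the confidence set of the model-optimistic one, on all test vectors at once (Lemma~\ref{lem:bonus}).
Applied to the optimistic alpha vector itself, this gives optimism without monotonicity, and it gives both Bellman error bounds in one line.

\medskip
Our subject is the main theorem of \citet{zwd}, their upper bound; we do not revisit their separate lower bound.
Their model-optimistic analysis takes the optimistic values to be at most $1$.
We make this explicit in Section~\ref{sec:bernstein}, and show that it cannot simply be dropped.

\section{Related Works}

\paragraph{LMDPs.}
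\citet{kwon} obtained regret polynomial in $H$ with context in hindsight, and \citet{homdp} extended hindsight observability to partially observable MDPs.
The algorithms, the quantity $\Var^\star$ and the bound proved here are due to \citet{zwd}.
They adapt the confidence set from \citet{ssp}, and the bonus and doubling schedule from \citet{mvp}.
Our count of visits is the usual doubling argument.
Our stopping time plays the role of the trigger indicator in \citet{mvp} and \citet{zwd}.

\paragraph{Regret analysis for MDPs.}
Sharp analyses usually bound a sum of one-step variances, by the law of total variance \citep{ucbvi} or by a recursion on higher moments \citep{mvp}.
The closest argument to ours is that of \citet{eqo}.
They separate the variance from $1/N$ with a free parameter $\lambda$, treat the variance in expectation through squared value functions, and treat the counts along the trajectories.
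We borrow this division of labor.
Their bound is a worst-case one, for an MDP algorithm whose bonus depends on $\lambda$.
What we add is to put the \emph{collected reward inside the square}, and to center the square at $V^\pi$.
The variance of the total reward then appears as a terminal value, with nothing left to bound.
Tracking the collected reward is itself a familiar device in mean-variance planning \citep{mannor}.
A different potential, for absolute deviations, is used by \citet{zzfd} to remove even the $\log H$ for MDPs.

\paragraph{Variance-dependent regrets through divergences.}
\citet{minimalist} give a streamlined horizon-free, variance-dependent analysis of maximum-likelihood algorithms for MDPs.
It still passes through Bernstein's inequality and sums of one-step variances.
One can also compare the laws of whole trajectories in Hellinger distance, as \citet{foster} do for imitation learning.
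That route needs the optimistic value to come from a model, so it does not directly cover a bonus.
Moreover, the confidence set below has squared Hellinger radius of order $S/N$ even when $\Gamma=1$, so a direct application puts $S$ in place of $\Gamma$.

\section{Problem Setup}

\paragraph{Notations.}
Let $\Delta(\cS)$ be the set of distributions on $\cS$.
For $p\in\Delta(\cS)$, let $\supp(p)$ be the number of its nonzero entries, and let $\bbV(p,f)=\sum_s p(s)(f(s)-p^\top f)^2$.
Products and square roots of vectors are taken entrywise, and $1/0=\infty$.
Fix $\delta\in(0,1)$ and put $\iota=2\ln(2MSAHK/\delta)>1$.

\subsection{Latent Markov Decision Process}

There are $M$ contexts, a set $\cS$ of $S$ states, and $A$ actions.
Context $m$ has a weight $w_m$, an initial distribution $\nu_m$, transitions $P_m(\cdot\mid s,a)$ and rewards $R_m(s,a)\in[0,1]$.
Only the transitions are unknown.
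For a triple $x=(m,s,a)$ we write $P_x=P_m(\cdot\mid s,a)$, and we set $\Gamma=\max_x\supp(P_x)\le S$.

An episode begins by drawing $m\sim w$ and $s_1\sim\nu_m$.
At step $t\le H$ the agent sees the history $h_t=s_1a_1r_1\cdots s_t$, which is said to have length $t$.
It plays $a_t=\pi(h_t)$, earns $r_t=R_m(s_t,a_t)$, and moves to $s_{t+1}\sim P_{x_t}$, where $x_t=(m,s_t,a_t)$.
It learns $m$ after step $H$.
We write $\bbE_\pi$ for the expectation over one such episode.

As in \citet{zwd}, policies come from an arbitrary fixed class $\Pi$ of deterministic, possibly history-dependent policies, and $\sum_{t=1}^H r_t\le1$ almost surely under every policy.

\subsection{Value functions and alpha vectors}

Given $\pi$, $m$ and a history $h$ of length at most $H$ that ends in $s$, we always abbreviate
\[
a=\pi(h),\qquad r=R_m(s,a),\qquad x=(m,s,a).
\]
The alpha vector $\alpha_m^\pi$ is the expected future reward in context $m$.
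It vanishes at length $H+1$ and satisfies
\[
\alpha^\pi_m(h)=r+P_x^\top\alpha^\pi_m(har\,\cdot),
\]
where the dot ranges over the next state.
The value of $\pi$ is $V^\pi=\sum_{m,s}w_m\nu_m(s)\alpha_m^\pi(s)$.

\subsection{Performance measure}

Let $\pi^\star$ attain $V^\star=\max_{\pi\in\Pi}V^\pi$.
If $\pi^k$ is played in episode $k$, then $\Regret(K)=\sum_{k=1}^K(V^\star-V^{\pi^k})$.

\section{Variance for LMDPs}

\begin{definition}
Let $\Var^\pi=\bbE_\pi\big[(\sum_{t=1}^H r_t-V^\pi)^2\big]$ and $\Var^\star=\max_{\pi\in\Pi}\Var^\pi$.
\end{definition}

\citet{zwd} write $\Var^\pi$ as the variance of $\alpha_m^\pi(s_1)$ plus $\bbE_\pi\sum_t\bbV(P_{x_t},\alpha_m^\pi(h_ta_tr_t\,\cdot))$.
The two forms agree because the martingale $\sum_{i<t}r_i+\alpha_m^\pi(h_t)$ has orthogonal increments.

\section{Main Algorithms and Results}

\begin{theorem}\label{thm:main}
Run the framework below with either of the two solvers.
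With probability at least $1-\delta$,
\[
\Regret(K)\le 33\,\iota\sqrt{M\Gamma SA\sum_{k=1}^K\Var^{\pi^k}}+1300\,MS^2A\,\iota^2 .
\]
In particular, $\Regret(K)\le 33\,\iota\sqrt{\Var^\star M\Gamma SAK}+1300\,MS^2A\,\iota^2$.
\end{theorem}

The second bound is the main theorem of \citet{zwd}, with the powers of $\iota$ that their proof gives.
The proof is in Appendix~\ref{app:proofs}.
We now describe the algorithms, with their original constants.

\paragraph{Algorithm framework.}
Let $N_x^k$ be the largest of $0,1,2,4,8,\ldots$ that does not exceed the number of visits to $x$ before episode $k$.
If $N_x^k\ge1$, let $\wh P_x^k$ be the empirical distribution of the next state over the first $N_x^k$ visits.
These statistics change only after a \emph{triggered} episode, one in which some visit count reaches a power of two ($1$ included).
The policy $\pi^1$ is arbitrary, and a solver recomputes the policy after every triggered episode.
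The first episode is always triggered, so for $k\ge2$ the policy $\pi^k$ is the solver's output on $(N^k,\wh P^k)$.

\paragraph{Common notations.}
Each solver defines optimistic alpha vectors $\wt\alpha_m(h)\in[0,1]$ by backward recursion, starting from $0$ at length $H+1$.
It maximizes
\[
\wt V=\sum_{m,s}w_m\nu_m(s)\,\wt\alpha_m(s).
\]
We write $\wt\alpha^k$ and $\wt V^k$ for these quantities at the maximizer used in episode $k$.

\subsection{The Bernstein confidence set solver}\label{sec:bernstein}

Let $\cP_x^k=\Delta(\cS)$ if $N_x^k=0$, and otherwise
\[
\cP_x^k=\Bigg\{q\in\Delta(\cS):\ |q(s')-\wh P_x^k(s')|\le2\sqrt{\frac{\wh P_x^k(s')\,\iota}{N_x^k}}+\frac{5\iota}{N_x^k}\ \text{ for all }s'\Bigg\}.
\]
The solver maximizes $\wt V$ over $\pi\in\Pi$ and all models $\wt P$ with $\wt P_x\in\cP_x^k$ for every $x$, where
\begin{equation}\label{eq:bernstein}
\wt\alpha_m(h)=\min\big\{1,\ r+\wt P_x^\top f\big\},\qquad f=\wt\alpha_m(har\,\cdot).
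\end{equation}

\paragraph{The cap at $1$.}
\citet{zwd} do not write this cap.
They instead take the reward bound to persist in the optimistic models (their Section~5.1), and their proof uses $\wt\alpha^k\le1$.
Under that premise the cap is inactive, so \eqref{eq:bernstein} is exactly their solver and Theorem~\ref{thm:main} covers it.
With the cap, the premise is not needed.
With neither the premise nor the cap, the regret can be linear (Appendix~\ref{app:cap}).

\subsection{The Monotonic Value Propagation (MVP) solver}

For $N_x^k\ge1$ and $f\in[0,1]^{\cS}$, the bonus is
\[
B_x^k(f)=\max\Bigg\{4\sqrt{\frac{\supp(\wh P_x^k)\,\bbV(\wh P_x^k,f)\,\iota}{N_x^k}},\ \frac{16S\iota}{N_x^k}\Bigg\}.
\]
The solver maximizes $\wt V$ over $\pi\in\Pi$, where
\begin{equation}\label{eq:mvp}
\wt\alpha_m(h)=\min\big\{1,\ r+(\wh P_x^k)^\top f+B_x^k(f)\big\},\qquad f=\wt\alpha_m(har\,\cdot).
\end{equation}
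Here the cap is part of the original algorithm.
If $N_x^k=0$, the bonus is infinite and $\wt\alpha_m(h)=1$.

\section{Conclusion}

The horizon-free, variance-dependent regret bound for LMDPs follows from a one-step inequality for a quadratic potential and a count of visits.
The potential uses only the range and the Bellman error of the optimistic values, so it applies to any solver with the same two properties.
The factor $\sqrt\Gamma$ enters through a single use of the Cauchy--Schwarz inequality, in Lemma~\ref{lem:bonus}.
Our argument does not decide whether that factor is necessary, a question raised by \citet{zwd}.

\appendix

\section{Technical lemmas}

Both lemmas are standard Chernoff bounds.
We prove them so that the paper relies on no outside result.

\begin{lemma}[\citealp{okamoto}]\label{lem:okamoto}
If $\wh p$ is the mean of $n$ independent Bernoulli$(p)$ variables and $\varepsilon>0$, then $\bbP\big[|\sqrt{\wh p}-\sqrt p|>\varepsilon\big]\le2e^{-n\varepsilon^2}$.
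\end{lemma}

\begin{proof}
We may assume $p>0$.
For $y>0$ put $\theta=\ln\sqrt{y/p}$.
Markov's inequality and $\theta\ge1-e^{-\theta}$ give
\[
\bbP[\theta\wh p\ge\theta y]\le e^{n(p(e^\theta-1)-\theta y)}\le e^{-n(\sqrt y-\sqrt p)^2}.
\]
Take $y=(\sqrt p+\varepsilon)^2$ and, if $\sqrt p>\varepsilon$, also $y=(\sqrt p-\varepsilon)^2$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $u^1,\ldots,u^K\in[0,1]$ be adapted to a filtration, and let $\bar u^k$ be the conditional mean of $u^k$ given the past.
With probability at least $1-\delta/2$, we have $\sum_k\bar u^k\le2\sum_ku^k+2\ln(2/\delta)$.
\end{lemma}

\begin{proof}
Since $e^{-u}\le1-u/2$ on $[0,1]$, the conditional mean of $e^{-u^k}$ is at most $e^{-\bar u^k/2}$.
Hence $\bbE\exp\sum_k(\bar u^k/2-u^k)\le1$, and Markov's inequality applies.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Unified analysis of the two algorithms}

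We state the supporting lemmas, and then prove the main lemma and the theorem.
The supporting lemmas are proved in Appendix~\ref{app:lemmas}.

\paragraph{Good event.}
Let $\Omega$ be the event that, whenever $N_x^k\ge1$,
\[
\Big\|\sqrt{\wh P_x^k}-\sqrt{P_x}\Big\|_\infty\le\sqrt{\iota/N_x^k}
\qquad\text{and}\qquad \supp(\wh P_x^k)\le\Gamma .
\]

\begin{lemma}\label{lem:good}
$\bbP[\Omega]\ge1-\delta/2$.
\end{lemma}

\begin{lemma}\label{lem:bonus}
On $\Omega$, the following hold whenever $N_x^k\ge1$, for all $f\in[0,1]^{\cS}$:
\begin{enumerate}
\item[(a)] $P_x\in\cP_x^k$;
\item[(b)] $|(q-\wh P_x^k)^\top f|\le B_x^k(f)$ for every $q\in\cP_x^k$;
\item[(c)] $B_x^k(f)\le4\sqrt{\Gamma\,\bbV(P_x,f)\,\iota/N_x^k}+16S\iota/N_x^k$.
\end{enumerate}
\end{lemma}

\paragraph{Trigger property.}
Let $x_t^k$ be the triple visited at step $t$ of episode $k$.
Put
\[
u^k=\min\Big\{1,\ \sum_{t=1}^H1/N^k_{x_t^k}\Big\},
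\]
and let $\bar u^k$ be its conditional mean given the first $k-1$ episodes.

\begin{lemma}\label{lem:count}
With probability at least $1-\delta/2$, we have $\sum_{k=1}^K\bar u^k\le4MSA\iota$.
\end{lemma}

\subsubsection{Optimism and Bellman error}

\begin{lemma}\label{lem:solver}
On $\Omega$, for either solver and every $k\ge2$, we have $\wt V^k\ge V^\star$.
Moreover, $(\pi,\wt\alpha,N)=(\pi^k,\wt\alpha^k,N^k)$ satisfies
\begin{equation}\label{eq:bellman}
\wt\alpha_m(h)-r-P_x^\top f\le8\sqrt{\frac{\Gamma\,\bbV(P_x,f)\,\iota}{N_x}}+\frac{32S\iota}{N_x},
\qquad f=\wt\alpha_m(har\,\cdot),
\end{equation}
for all $(m,h)$ with $N_x>0$.
\end{lemma}

\subsubsection{The regret of one episode}

The main lemma concerns a fixed policy and fixed counts, and makes no reference to the learning process.

\begin{lemma}[Quadratic potential]\label{lem:potential}
Fix a policy $\pi$, numbers $N_x\ge0$, and values $\wt\alpha_m(h)\in[0,1]$ that vanish at length $H+1$ and satisfy \eqref{eq:bellman} whenever $N_x>0$.
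Let $u=\min\{1,\sum_{t=1}^H1/N_{x_t}\}$.
Then for every $\lambda\in(0,1/4]$,
\[
\wt V-V^\pi\le\lambda\Var^\pi+65\,(\Gamma/\lambda+S)\,\iota\;\bbE_\pi u .
\]
\end{lemma}

\begin{proof}
Run $\pi$ for one episode in the true LMDP.
Let $\cF_t$ be generated by $(m,h_t)$, so that $r_t$ and $x_t$ are $\cF_t$-measurable.
Define
\[
Y_t=\sum_{i<t}r_i+\wt\alpha_m(h_t)\in[0,2],\qquad \psi(y)=y+\lambda(y-V^\pi)^2 .
\]
On $[0,2]$ we have $0\le\psi\le3$ and $0\le\psi'\le2$.
Since $\bbE_\pi Y_1=\wt V$ and $Y_{H+1}$ is the total reward,
\begin{equation}\label{eq:ends}
\bbE_\pi\psi(Y_1)\ge\wt V,\qquad \bbE_\pi\psi(Y_{H+1})=V^\pi+\lambda\Var^\pi .
\end{equation}

\emph{One step.}
Let $\mu_t$ and $\sigma_t^2$ be the mean and variance of $Y_{t+1}$ given $\cF_t$.
At $h=h_t$, the left side of \eqref{eq:bellman} is $Y_t-\mu_t$, and $\bbV(P_x,f)$ is $\sigma_t^2$.
Put $L=64(\Gamma/\lambda+S)\iota$.
If $N_{x_t}>0$, then
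\begin{align}
\psi(Y_t)-\bbE_\pi[\psi(Y_{t+1})\mid\cF_t]
&\overset{\text{(i)}}{=}\psi(Y_t)-\psi(\mu_t)-\lambda\sigma_t^2\notag\\
&\overset{\text{(ii)}}{\le}16\,\sigma_t\sqrt{\frac{\Gamma\iota}{N_{x_t}}}+\frac{64S\iota}{N_{x_t}}-\lambda\sigma_t^2
\ \overset{\text{(iii)}}{\le}\ \frac{L}{N_{x_t}},\label{eq:drift}
\end{align}
where (i) holds because $\psi$ is quadratic, (ii) uses \eqref{eq:bellman} and $0\le\psi'\le2$, and (iii) uses $16\sigma z-\lambda\sigma^2\le64z^2/\lambda$.

\emph{Summing the steps.}
Let $\tau$ be the first $t\le H$ with $\sum_{i\le t}1/N_{x_i}>1$, or $H+1$ if there is none.
The event $\{t<\tau\}$ lies in $\cF_t$ and implies $N_{x_t}>0$.
Also $\sum_{t<\tau}1/N_{x_t}\le u$.
Multiplying \eqref{eq:drift} by the indicator of $\{t<\tau\}$, summing over $t$ and taking expectations gives
\[
\bbE_\pi\psi(Y_1)\le\bbE_\pi\psi(Y_\tau)+L\,\bbE_\pi u .
\]
If $\tau\le H$ then $u=1$, so in all cases $\psi(Y_\tau)\le\psi(Y_{H+1})+3u$.
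By \eqref{eq:ends}, $\wt V\le V^\pi+\lambda\Var^\pi+(L+3)\,\bbE_\pi u$.
The claim follows because $3\le(\Gamma/\lambda+S)\iota$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
With probability at least $1-\delta$, both $\Omega$ and the event of Lemma~\ref{lem:count} occur.
Fix such an outcome.
For $k\ge2$, Lemma~\ref{lem:solver} lets us apply Lemma~\ref{lem:potential} to the realized $(\pi^k,\wt\alpha^k,N^k)$.
The expectation $\bbE_\pi u$ there is over a fresh episode, so it equals $\bar u^k$.
With optimism we get, for all $\lambda\in(0,1/4]$ simultaneously,
\[
V^\star-V^{\pi^k}\le\lambda\Var^{\pi^k}+65\,(\Gamma/\lambda+S)\,\iota\,\bar u^k .
\]
This also holds for $k=1$, since $\bar u^1=1$.
Write $W=\sum_k\Var^{\pi^k}$ and $D=260M\Gamma SA\iota^2$.
Summing over $k$ gives
\[
\Regret(K)\le\lambda W+D/\lambda+260MS^2A\iota^2 .
\]
For $\lambda=\min\{1/4,\sqrt{D/W}\}$, the first two terms total at most $2\sqrt{DW}+4D$.
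The theorem follows from $2\sqrt{260}\le33$ and $\Gamma\le S$.
\end{proof}

\subsection{Proofs of the supporting lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Draw in advance $HK$ independent samples from each $P_x$, and let the $j$th visit to $x$ use the $j$th sample.
Then $\wh P_x^k$ is the empirical distribution of the first $N_x^k$ samples, and the support condition holds almost surely.
Apply Lemma~\ref{lem:okamoto} with $\varepsilon=\sqrt{\iota/n}$ to each triple, each next state and each $n\le HK$.
The failure probabilities add up to at most $2MS^2AHKe^{-\iota}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bonus}]
Write $p=P_x$, $\wh p=\wh P_x^k$ and $\varepsilon=\sqrt{\iota/N_x^k}$.

(a) Entrywise, $|p-\wh p|=|\sqrt p-\sqrt{\wh p}|\,(\sqrt p+\sqrt{\wh p})\le2\varepsilon\sqrt{\wh p}+\varepsilon^2$.

(b) Let $g=f-\wh p^\top f$, so that $\|g\|_\infty\le1$ and $(q-\wh p)^\top f=(q-\wh p)^\top g$.
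By the definition of $\cP_x^k$ and the Cauchy--Schwarz inequality,
\[
|(q-\wh p)^\top g|\le2\varepsilon\big\|\sqrt{\wh p}\,g\big\|_1+5S\varepsilon^2
\le2\varepsilon\sqrt{\supp(\wh p)\,\bbV(\wh p,f)}+5S\varepsilon^2
\le\Big(\frac12+\frac5{16}\Big)B_x^k(f).
\]

(c) Now let $g=f-p^\top f$.
The mean minimizes the squared error, so
\[
\sqrt{\bbV(\wh p,f)}\le\big\|\sqrt{\wh p}\,g\big\|_2\le\big\|\sqrt p\,g\big\|_2+\varepsilon\|g\|_2\le\sqrt{\bbV(p,f)}+\varepsilon\sqrt S .
\]
Since $\supp(\wh p)\le\Gamma\le S$, the first entry of the maximum defining $B_x^k(f)$ is at most $4\varepsilon\sqrt{\Gamma\,\bbV(p,f)}+4S\varepsilon^2$.
The second entry is $16S\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
There are at most $J=\log_2(2HK)$ powers of two in $[1,HK]$.
So at most $MSAJ$ episodes are triggered, and each has $u^k\le1$.
In any other episode, a visit to $x$ has $n=N_x^k\ge1$, and it is the $j$th visit to $x$ for some $n<j<2n$.
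For each of the at most $MSAJ$ pairs $(x,n)$ there are thus fewer than $n$ such visits, each contributing $1/n$.
Hence $\sum_ku^k\le2MSAJ\le\frac32MSA\iota$.
Now apply Lemma~\ref{lem:chernoff} and $2\ln(2/\delta)\le\iota$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
\emph{Optimism.}
Consider the candidate $\pi=\pi^\star$.
For the Bernstein solver, pair it with $\wt P=P$, which Lemma~\ref{lem:bonus}(a) allows.
Its optimistic alpha vectors satisfy
\[
\wt\alpha_m(h)\ge\min\big\{1,\ r+P_x^\top\wt\alpha_m(har\,\cdot)\big\}.
\]
This is an equality for \eqref{eq:bernstein}.
For \eqref{eq:mvp} it is trivial if $N_x^k=0$, and otherwise it is Lemma~\ref{lem:bonus}(b) with $q=P_x$.
At every pair $(m,h)$ that $\pi^\star$ reaches with positive probability, we have $\alpha_m^{\pi^\star}(h)\le1$.
Backward induction over these pairs therefore gives $\wt\alpha_m(h)\ge\alpha_m^{\pi^\star}(h)$.
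So this candidate has $\wt V\ge V^\star$, and so does the maximizer.

\emph{Bellman error.}
With $f=\wt\alpha_m^k(har\,\cdot)$ and $N_x^k\ge1$, both solvers satisfy
\[
\wt\alpha_m^k(h)\le r+(\wh P_x^k)^\top f+B_x^k(f)\le r+P_x^\top f+2B_x^k(f).
\]
The first inequality holds by definition for \eqref{eq:mvp}, and by Lemma~\ref{lem:bonus}(b) with $q=\wt P_x$ for \eqref{eq:bernstein}.
The second is Lemma~\ref{lem:bonus}(b) with $q=P_x$.
Lemma~\ref{lem:bonus}(c) now gives \eqref{eq:bellman}.
\end{proof}

\subsection{Why the optimistic values must be bounded}\label{app:cap}

This subsection is not used in the proof of Theorem~\ref{thm:main}.
It justifies the last sentence of Section~\ref{sec:bernstein}.

\begin{proposition}
For every $K$ there is an instance with $M=\Gamma=1$, $S=3$, $A=2$, $H=K+1$ and $\Var^\star=0$ on which the Bernstein solver, run without the cap in \eqref{eq:bernstein}, has regret at least $(K-41\iota-1)/10$.
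\end{proposition}

\begin{proof}
The states are $s_0,z,g$.
Episodes start at $s_0$, and every true transition leads to $z$.
The reward is $1$ at $(s_0,1)$ and at the unreachable state $g$, and $0$ elsewhere.
Let $\Pi=\{\pi_1,\pi_2\}$, where $\pi_a$ always plays $a$.
The regret is the number of plays of $\pi_2$.

Suppose $\pi_1$ is chosen after $n_1>41\iota$ plays of $\pi_1$ and $n_2$ plays of $\pi_2$.
The counts $N$ of $(s_0,1)$ and $(z,1)$ are at least $n_1/2$ and $Kn_1/2$.
A feasible transition with count $N$ puts mass at most $10\iota/N$ outside $z$.
So in any feasible model, $\pi_1$ is outside $z$ at some step $2,\ldots,H$ with probability at most $40\iota/n_1$.
Its value is then at most $1+40\iota K/n_1\le41\iota K/n_1<K$.

On the other hand, some feasible model sends $(s_0,2)$ to $g$ with probability $\min\{1,5\iota/n_2\}$ and makes $g$ absorbing.
There $\pi_2$ has value at least $K\min\{1,5\iota/n_2\}$.
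Since $\pi_1$ was chosen, $5\iota/n_2\le41\iota/n_1$, and so $n_1\le9n_2$.

By considering the last play of $\pi_1$, if any, we see that the final counts satisfy $n_1\le41\iota+9n_2+1$.
The claim follows from $n_1+n_2=K$.
\end{proof}

\end{document}
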